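# On the Sample Complexity of Storage Control under Correlated Demand

Claude

*Autonomous unpublished manuscript*

***Abstract*—The existing sample complexity theory of energy storage assumes that demands are independent across time. When they are correlated, the optimal charging and discharging thresholds depend on the observed history, and new threshold functions must be learned for every time slot. We prove that learning all of them takes essentially no more data than learning one. If each slot's thresholds come from a class of pseudo-dimension $v$, then $\tilde O(v/\epsilon^2)$ historical records give a policy whose cost per slot is within $\epsilon$ of the best policy in the family. The joint distribution of demands, prices, and side information is arbitrary. The bound, including its logarithms, is independent of the horizon, the capacity, and the storage loss. We also show that $\Omega(v/\epsilon^2)$ records are necessary, however long the storage duration. In particular, the optimal policy for Markov-modulated demand with $m\ge2$ states has sample complexity $\tilde\Theta(m/\epsilon^2)$, with no mixing assumption. In contrast, general feedback policies can require data proportional to the horizon, even with only two candidate rules per slot.**

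***Index Terms*—Storage Control, Sample Complexity, Correlated Demand, Threshold Policy, Rademacher Complexity.**

## I. Introduction

A storage operator learns about future demand from historical records, which are costly and expose private information. Wang, Tan, and Yu [1] therefore asked how many records good control requires, and gave a bound for independent demands. Among the questions they left open are the following three. What happens when demands are correlated? Does the answer vary with the type of storage? Which neural-network controllers use data efficiently?

These questions are closely linked. Under correlation the optimal policy still has two thresholds per slot, but they depend on past demand, prices, and weather. They must be represented by tables, linear models, or networks. With $n$ slots and a model of dimension $v$ in each, counting parameters gives a requirement of about $nv/\epsilon^2$ records. One might hope to replace $n$ by the storage duration, the time needed to fill the device. Both numbers are large for seasonal storage or short time slots.

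We show that neither number matters. The reason is a conservation law. When two storage units follow the same thresholds, every unit of difference between their actions removes a unit of difference between their levels. Whatever a policy has memorized about a training record through the storage level can therefore be turned into savings only once. Our proof converts this observation into a generalization bound.

| Result | Demand | Thresholds of a slot | Records for error $\epsilon$ per slot |
|---|---|---|---|
| Sample-based DP [1] | Independent | Numbers | $O(\epsilon^{-3})$ for fixed horizon and storage |
| Inventory without speed limits [12] | Arbitrary | Numbers | $O(\epsilon^{-2})$ |
| Parameter counting | Arbitrary | Functions, dimension $v$ | $\tilde O(nv\epsilon^{-2})$ |
| This paper | Arbitrary | Functions, dimension $v$ | $\tilde\Theta(v\epsilon^{-2})$ |

TABLE I: Comparison with earlier guarantees

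Section II reviews related work and Section III gives the model. Section IV presents the algorithm, its sample complexity, and the lower bounds. Section V concludes.

## II. Related Work

### A. Storage Control

When the distribution is known, double-threshold policies are optimal in many storage models, including those with Markovian demands and prices [2], [3]. When it is unknown, online algorithms offer competitive ratios [4], Lyapunov performance bounds [5], or regret bounds against disturbance-action policies [6]. Bäuerle and Döttling [7] learn numerical thresholds for heat storage by policy gradient, under assumptions on the disturbance distributions.

### B. Sample Complexity

The analysis in [1] applies a theorem on product distributions [8], whose sample size is linear in the number of slots. Independence is also assumed in the inventory bounds of [9], [10], and in the recent lower bounds of [11].

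The closest result is due to Xie, Ma, and Xin [12]. They prove that $O(\epsilon^{-2})$ arbitrarily correlated trajectories suffice to learn time-varying base-stock levels, whatever the horizon. Their levels are numbers that do not react to observations, and orders are unlimited, so the inventory is determined by the last replenishment and the demand since then. That representation fails under speed limits. Their cost is also a Lipschitz function of the level, whereas a storage bill depends on its increments. Knowing the level to within 1% of the capacity need not reveal even the sign of an increment.

Training by replaying exogenous records is standard [13]. A replay is a composition of $n$ maps, so our question also resembles depth-independent generalization for norm-constrained networks [14].

### C. Our Contribution

- We determine, up to logarithmic factors, the sample complexity of storage control with history-dependent thresholds and arbitrary correlation (Theorems IV.2 and IV.3). To our knowledge, this is the first bound in that setting that is free of the horizon or of the duration.
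- We identify a data-efficient architecture. Models that map exogenous information to thresholds pay nothing for the horizon. Models that take the storage level as an unrestricted input can pay a factor $n$ (Proposition IV.2).
- We show that a learner restricted to the given threshold family can be forced to pay for the logarithm of the duration (Proposition IV.3). A small energy buffer removes this cost.

Several tools are borrowed. Lemma IV.1 applies Maurey's sampling method [15] to time slots, together with Dudley's extraction argument [16]. Lemma IV.2, the main new step, combines chaining with a stopping rule in the style of Calderón and Zygmund [17]. The buffer is a variant of the quadratic Lyapunov controllers used in [5]. The lower bounds use Assouad's method, and Theorem IV.3 uses repeated newsvendor problems separated by resets, as in [11].

## III. Model

We use the storage model of [1]. It has capacity $\overline C$, charging and discharging speeds $\overline A_c,\overline A_d$, efficiencies $\mu_c,\mu_d\in(0,1]$, and retention factor $\gamma\in(0,1]$.

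In slot $t=1,\dots,n$ the operator observes $\xi_t$. It contains the demand $d_t\ge0$, the price $p_t\in[0,\overline p]$, and any side information. The operator then changes the level $x_t$ by $u_t$. Starting from $x_1=0$,

$$-a_t\le u_t\le b,\qquad y_t=x_t+u_t\in[0,\overline C],\qquad x_{t+1}=\gamma y_t, \tag{1}$$

where $a_t=\min\{\overline A_d,d_t/\mu_d\}$ and $b=\mu_c\overline A_c$. The bill is $p_td_t+c_t(u_t)$, where

$$c_t(u)=p_t\max\{u/\mu_c,\ \mu_du\}.$$

We choose units of energy and money so that $\max\{\overline A_d,b\}=1$ and $\overline p/\mu_c=1$. Then $|u_t|\le1$, and $c_t$ is convex and 1-Lipschitz with $c_t(0)=0$. These units do not involve the capacity. The *duration* is

$$\tau=\min\{\overline C,\ n,\ 1/(1-\gamma)\}.$$

Every feasible policy satisfies $y_t\le\tau$.

A *record* is a sequence $\xi=(\xi_1,\dots,\xi_n)$. Its distribution $\boldsymbol D$ is unknown, arbitrary, and unaffected by the control. The operator has $N\ge2$ independent records. A policy $\pi$ chooses $u_t$ from $\xi_{\le t}$. Omitting the term $p_td_t$, which no policy can change, its cost is

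$$H(\pi,\boldsymbol D)=\mathbb E\sum_{t=1}^nc_t(u_t).$$

All constants hidden in $O(\cdot)$ are absolute. Suprema over policy families are assumed measurable.

## IV. Theory and Algorithm

### A. Optimal Control Policy: History-Dependent Thresholds

Thresholds $0\le\beta_t^-\le\beta_t^+\le\overline C$ define the action

$$u_t(x)=\min\{(\beta_t^--x)^+,\,b\}-\min\{(x-\beta_t^+)^+,\,a_t\}. \tag{2}$$

We call $\boldsymbol D$ *Markov-modulated with $m$ states* if $\xi_t=(s_t,d_t)$, where $s_t$ takes $m$ values, $p_t$ is a known function of $(t,s_t)$, and the law of $\xi_{t+1}$ given $\xi_{\le t}$ depends only on $(t,s_t)$. The model of [1] is the case $m=1$. The following structure is essentially that of [2]. Appendix A gives the proof.

**Theorem IV.1.** *For every $\boldsymbol D$, some optimal policy has the form (2), with thresholds that are functions of $\xi_{\le t}$. In the Markov-modulated case they are functions of $s_t$.*

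A *threshold family* is a set $\Theta$ in which each $\theta$ specifies functions $0\le\beta_t^-(\theta;\xi_{\le t})\le\beta_t^+(\theta;\xi_{\le t})\le\overline C$ for all $t$. We write $u_t^\theta$ for the action (2) and $\pi^\theta$ for the policy.

The family has *dimension at most $v$*, where $v\ge1$, if for each single slot and each sign the sets

$$\{(\xi,s):\beta_t^\pm(\theta;\xi_{\le t})\ge s\},\qquad\theta\in\Theta,$$

have VC dimension at most $v$. This is the pseudo-dimension of one slot. Different slots may share parameters or use entirely separate ones.

Numerical thresholds have $v=1$, and tables indexed by $m$ states have $v\le m$. A separate ReLU network in every slot, with $W$ weights and $L$ layers, has $v=O(WL\log W)$ [18].

On the whole real line, $u_t^\theta(x)$ is nonincreasing and $x+u_t^\theta(x)$ is nondecreasing. This gives the conservation law

$$|u_t^\theta(x)-u_t^\theta(x')|+\big|x+u_t^\theta(x)-x'-u_t^\theta(x')\big|=|x-x'|. \tag{3}$$

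### B. Replay-Based Threshold Control (RTC)

The algorithm replays the records and selects the cheapest parameter. For very long durations it first modifies each policy as follows. Let

$$\omega=N^{-1/2},\qquad R=\omega\tau,\qquad\Psi(e)=\frac2R\Big(e-\frac R2\Big)^2,$$

$$U_t(w)=\mathop{\arg\min}_{-a_t\le u\le b}\Big\{c_t(u)+\frac\omega2u^2+\Psi(w+u)\Big\}. \tag{4}$$

The *buffered version* of $\pi^\theta$ simulates $\pi^\theta$ on a virtual storage, with level $z_t$ before the action and $y_t^\theta$ after it. The real storage takes the action

$$u_t=U_t\big(x_t-(1-\omega)y_t^\theta\big).$$

We call $e_t=x_t-(1-\omega)z_t$ the buffer content. The next proposition is proved in Appendix B.

**Proposition IV.1.**

*(a) $U_t$ is nonincreasing and $4/(\omega^2\tau)$-Lipschitz, and $w+U_t(w)$ is nondecreasing.*

*(b) If $e_t\in[0,R]$, then $e_{t+1}\in[0,R]$. The buffered policy is feasible.*

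*(c) On every record, the buffered policy costs at most $4n/\sqrt N$ more than $\pi^\theta$.*

**Algorithm 1** Replay-Based Threshold Control

**Require:** $N$ records and a threshold family $\Theta$.

1. If $\tau\ge16N^{3/2}$, let $\hat\pi^\theta$ be the buffered version of $\pi^\theta$. Otherwise let $\hat\pi^\theta=\pi^\theta$.
2. Let $\hat H(\theta)$ be the average cost of $\hat\pi^\theta$ on the records.
3. Return $\hat\pi^\theta$ for any $\theta$ with $\hat H(\theta)\le\inf_\Theta\hat H+n/\sqrt N$.

### C. Sample Complexity of RTC

**Theorem IV.2.** *Let $\Theta$ have dimension at most $v$. For every horizon, every storage, and every $\boldsymbol D$, with probability at least $1-\delta$,*

$$\frac{H(\mathrm{RTC},\boldsymbol D)-\inf_{\theta\in\Theta}H(\pi^\theta,\boldsymbol D)}{n}\le O\left(\frac{\sqrt v\,\log^7N+\sqrt{\log(2/\delta)}}{\sqrt N}\right). \tag{5}$$

*If the buffer is never used, the same bound holds with $\log^7N$ replaced by $\log^4N\cdot\log^3(N(1+\tau))$.*

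Applying this to tables and using Theorem IV.1 gives a guarantee against all policies.

**Corollary IV.1.** *If $\boldsymbol D$ is Markov-modulated with $m$ states, then $\tilde O((m+\log(1/\delta))/\epsilon^2)$ records suffice for RTC to come within $n\epsilon$ of the optimal policy with probability at least $1-\delta$.*

The proof has three parts. Lemma IV.1 shows that the storage levels have a short approximate description. Lemma IV.2 passes from levels to costs in any system with a conservation law. Lemma IV.3 checks that our policies form such systems.

Fix the records, indexed by $j=1,\dots,N$, and let $\sigma_j$ be independent uniform signs. For vectors $f^\theta\in\mathbb R^N$ and $S\subseteq[N]$, write

$$\mathrm{Rad}_S(f)=\mathbb E_\sigma\sup_{\theta\in\Theta}\sum_{j\in S}\sigma_jf_j^\theta.$$

We use a standard consequence of the bounded-differences inequality [19]. Suppose that $Z_1,\dots,Z_A$ are functions of $(\sigma_j)_{j\in S}$, and that flipping one sign changes each by at most $2\rho$. Then

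$$\mathbb E\max_aZ_a\le\max_a\mathbb EZ_a+\rho\sqrt{2|S|\log A}. \tag{6}$$

We also need to count rounded actions. For $0<\eta\le1$ let $\bar u=\max\{-1,\eta\lfloor u/\eta\rfloor\}$. By (2):

- for $s>0$, we have $u_t^\theta(x)\ge s$ exactly when $s\le b$ and $\beta_t^-\ge x+s$;
- for $s\le0$, we have $u_t^\theta(x)\ge s$ exactly when $s\le-a_t$ or $\beta_t^+\ge x+s$.

Fix a slot and a real level for each record. The rounded actions are then determined by at most $2N/\eta$ comparisons for each threshold. By Sauer's lemma, a class of VC dimension $v$ has at most $(k+1)^v$ patterns on $k$ points [20]. Hence, as $\theta$ varies,

$$\text{the vector of rounded actions takes at most }(3N/\eta)^{2v}\text{ values.} \tag{7}$$

**Lemma IV.1.** *Fix an interval $I$ of $L$ slots, an initial level for each record, and $\eta\in[1/(36\sqrt N),1]$. Let $y_{t,j}^\theta$ be the level after the action of $\pi^\theta$ in slot $t\in I$ on record $j$. There is a set $\Theta_0\subseteq\Theta$ with*

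$$\log|\Theta_0|=O(v\eta^{-2}\log^2N)$$

*such that every $\theta$ has some $\theta_0\in\Theta_0$ with $\max_{t,j}|y_{t,j}^\theta-y_{t,j}^{\theta_0}|<6\eta L$.*

*Proof.* Let $q=\min\{1,\log(8N)/(\eta^2L)\}$. Draw independent Bernoulli($q$) variables $\chi_t$, shared by all records and parameters. From the given initial levels, run the thinned dynamics

$$\tilde y_t=\tilde x_t+\frac{\chi_t}q\,\bar u_t^\theta(\tilde x_t),\qquad\tilde x_{t+1}=\gamma\tilde y_t.$$

This process is only a device for the proof and need not be feasible.

Fix $\theta$ and one record, and number the slots $1,\dots,L$. Let $E_t=\tilde y_t-y_t^\theta$ and $E_0=0$. Write $E_t=E_t'+\zeta_t$, where $\zeta_t=(\chi_t/q-1)\bar u_t^\theta(\tilde x_t)$. The term $E'_t$ is determined by $\chi_{<t}$, and (3) gives $|E_t'|\le|E_{t-1}|+\eta$. Given $\chi_{<t}$, the term $\zeta_t$ has mean zero, and both its absolute value and its variance are at most $1/q$.

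Put $\lambda=q\eta$. Since $e^s\le1+s+s^2$ for $|s|\le1$,

$$\mathbb E[\cosh(\lambda E_t)\mid\chi_{<t}]\le e^{q\eta^2}\cosh(\lambda E_t')\le e^{2q\eta^2}\cosh(\lambda E_{t-1}).$$

The maximal inequality for nonnegative supermartingales gives

$$\Pr\big[\max_t|E_t|\ge3\eta L\big]\le2e^{-q\eta^2L}.$$

If $q<1$, this bound equals $1/(4N)$. If $q=1$, the event is impossible because $|E_t|\le\eta L$.

Let $k_0=4\eta^{-2}\log(8N)$. Say that $\chi$ *serves* $\theta$ if $\sum_t\chi_t\le k_0$ and the error is below $3\eta L$ in all slots and records. By a union bound and Markov's inequality, each $\theta$ is served with probability at least $1/2$.

Take a finite set of parameters whose arrays $(y_{t,j}^\theta)$ are pairwise at least $6\eta L$ apart in the maximum norm. Some $\chi$ serves at least half of them, and their thinned arrays must be distinct. Applying (7) successively to the retained slots shows that this $\chi$ produces at most $(3N/\eta)^{2vk_0}$ thinned arrays. The set therefore has at most $2(3N/\eta)^{2vk_0}$ elements. A maximal such set is the required $\Theta_0$. □

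Lemma IV.1 does not control costs, since an error of $\eta L$ in the levels is compatible with different actions in every slot. The next lemma closes this gap.

Consider any system driven by $\theta$ and the record. Its state lies in a set $X$ with distance $|x-x'|$, and its cost per slot lies in $[-1,1]$. For an interval $I$ and initial states $x\in X^N$, let $T_I^\theta(x)\in X^N$ be the final states and $F_I^\theta(x)\in\mathbb R^N$ the total costs. Distances and inequalities between vectors are read record by record. Define the *contraction*

$$\kappa_I^\theta(x,x')=|x-x'|-|T_I^\theta(x)-T_I^\theta(x')|.$$

Take a block of $L=\ell2^h$ slots, with $h\ge1$, and halve it repeatedly. This gives a binary tree of intervals whose leaves have length $\ell$. Let $K=\lceil\log_2\sqrt N\rceil$.

**Lemma IV.2.** *Let $B\ge1$. Suppose that the following hold for all nodes $I$ and all $x,x'\in X^N$.*

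*(A1) $|F_I^\theta(x)-F_I^\theta(x')|\le\kappa_I^\theta(x,x')$ for every $\theta$.*

*(A2) For $k=0,\dots,K$, there is a set of at most $\exp(4^kB)$ points of $X^N$ such that every $T_I^\theta(x)$ is within $2^{-k}|I|$ of one of them on all records.*

*(A3) If $I$ is a leaf, then $\mathrm{Rad}_S(F_I(x))\le|I|\sqrt{B|S|}$ for every $S$.*

*Then the root $I$ satisfies $\mathrm{Rad}_{[N]}(F_I(x))=O(K^3h^3L\sqrt{BN})$ for every $x$.*

*Proof.* The idea is to compare two roundings of the same trajectory. Where they contract slowly, their costs are close and a union bound is affordable. Fast contraction is rare, so it can be charged to a fraction of the quantity being bounded.

*Step 1: Rounded costs.* For each $I,x,k$, fix a set as in (A2). Let $T_I^{k,\theta}(x)$ be a point of that set within $2^{-k}|I|$ of $T_I^\theta(x)$. Define $F_I^{k,\theta}=F_I^\theta$ on leaves. For a node with earlier child $I_0$ and later child $I_1$, define

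$$F_I^{k,\theta}(x)=F_{I_0}^{k,\theta}(x)+F_{I_1}^{k,\theta}\big(T_{I_0}^{k,\theta}(x)\big).$$

By (A1), both $F_I^\theta$ and $T_I^\theta$ are 1-Lipschitz. Induction on the height gives

$$|F_I^{k,\theta}(x)-F_I^\theta(x)|\le2^{-k}h|I|/2. \tag{8}$$

Let $r$ be the least number in $[1,\infty)$ such that

$$\mathrm{Rad}_S(F_I^k(x))\le r|I|\sqrt{|S|}\qquad\text{for all }0\le k\le K\text{ and all }I,x,S. \tag{9}$$

It is finite because $|F_I^{k,\theta}|\le|I|$.

For $k=0$, the rounded cost is a sum over leaves, and the initial vector of each leaf takes at most $e^{hB}$ values. Applying (6) and (A3) to each leaf gives

$$\mathrm{Rad}_S(F_I^0(x))\le(1+\sqrt{2h})\,|I|\sqrt{B|S|}. \tag{10}$$

*Step 2: One refinement.* Fix $1\le k\le K$ and $M\ge1$. Put

$$\Delta=2^{-k},\qquad\Lambda=100K^2h^2,\qquad\alpha=\frac r{\Delta\sqrt{\Lambda M}},$$

$$\Gamma_I^\theta(x,x')=F_I^{k,\theta}(x)-F_I^{k-1,\theta}(x').$$

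**Claim.** Let $I$ have height $i$, let $|S|\le M$, and let $\emptyset\ne\Theta'\subseteq\Theta$. Suppose that $\kappa_I^\theta(x,x')_j\le\Lambda\Delta|I|$ for all $\theta\in\Theta'$ and $j\in S$. Then

$$\mathbb E\sup_{\theta\in\Theta'}\sum_{j\in S}\Big(\sigma_j\Gamma_I^\theta(x,x')_j-\alpha\kappa_I^\theta(x,x')_j\Big)\le\Big[2\sqrt B+5i\Big(\frac r{\sqrt\Lambda}+\Lambda\sqrt B\Big)\Big]|I|\sqrt M. \tag{11}$$

We use induction on $i$. For a leaf, (11) follows from (A3), the symmetry of the signs, and $\kappa\ge0$.

For an internal node, give its children the initial pairs

$$(x_{I_0},x'_{I_0})=(x,x'),\qquad(x_{I_1},x'_{I_1})=\big(T_{I_0}^{k,\theta}(x),\ T_{I_0}^{k-1,\theta}(x')\big).$$

For a child $J$, the symbols $\Gamma_J^\theta$ and $\kappa_J^\theta$ refer to its pair. By definition, $\Gamma_I^\theta=\Gamma_{I_0}^\theta+\Gamma_{I_1}^\theta$.

Contraction is additive along exact trajectories and 2-Lipschitz in each initial state. The two roundings move the states by a total of at most $3\Delta|I|/2$. Therefore

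$$\kappa_{I_0}^\theta+\kappa_{I_1}^\theta\le\kappa_I^\theta+3\Delta|I|. \tag{12}$$

Partition $\Theta'$ into cells according to the four vectors $T_J^{k,\theta}(x_J)$ and $T_J^{k-1,\theta}(x_J')$, for $J\in\{I_0,I_1\}$. Counting the choices for $I_0$ and then for $I_1$, there are at most $\exp(\frac52B\Delta^{-2})$ cells.

By (A1), (8), and the hypothesis, for $\theta\in\Theta'$ and $j\in S$,

$$|\Gamma_{I,j}^\theta|\le\big(\Lambda+\tfrac32h\big)\Delta|I|\le2\Lambda\Delta|I|.$$

By (6), the left side of (11) thus exceeds its largest value on a single cell by at most

$$2\Lambda\Delta|I|\sqrt{5MB\Delta^{-2}}\le5\Lambda|I|\sqrt{BM}. \tag{13}$$

Now fix a cell. The initial pairs of both children are constant on it. Using (12), we split the supremum between the children at an additional cost of at most

$$3\alpha\Delta|I|M=3r|I|\sqrt{M/\Lambda}. \tag{14}$$

For a child $J$, call $j\in S$ *slow* if $\kappa_{J,j}^\theta\le\Lambda\Delta|J|$ throughout the cell, and *fast* otherwise. This classification does not depend on the signs. Split the supremum once more, between slow and fast records. The induction hypothesis applies to the slow records, with the cell in place of $\Theta'$.

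The rounded final states are constant on the cell, so $\kappa_{J,j}^\theta$ varies there by at most $6\Delta|J|$. A fast record therefore has $\kappa_{J,j}^\theta\ge\Lambda\Delta|J|/2$ throughout the cell. If there are $s$ fast records, we apply (9) to both terms of $\Gamma_J^\theta$, at the fixed vectors $x_J$ and $x'_J$. The contribution of these records is at most

$$2r|J|\sqrt s-\frac{\alpha\Lambda\Delta|J|}2s\le\frac{2r^2|J|}{\alpha\Lambda\Delta}=2r|J|\sqrt{M/\Lambda}. \tag{15}$$

Add (13), (14), and, for each child, (15) and the bound for slow records. The result is (11).

*Step 3: Solving for $r$.* Apply the claim with $x=x'$, $\Theta'=\Theta$, and $M=|S|$. The contraction is zero, so the hypothesis holds and (11) bounds $\mathrm{Rad}_S(F_I^k(x)-F_I^{k-1}(x))$. Sum over at most $K$ refinements and add (10). The minimality of $r$ gives

$$r\le(1+\sqrt{2h}+2K)\sqrt B+5Kh\Big(\frac r{\sqrt\Lambda}+\Lambda\sqrt B\Big)\le\frac r2+505K^3h^3\sqrt B.$$

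Hence $r\le1010K^3h^3\sqrt B$. Finally, by (8), replacing $F^K$ with $F$ at the root adds at most $hL\sqrt N/2$. □

**Lemma IV.3.** *Conditions (A1)–(A3) hold with $B=O(v\log^2N)$ in each of the following cases:*

*(a) the policies $\pi^\theta$, with $\ell=1$;*

*(b) their buffered versions, with $\ell=\lfloor\tau/(16N^{3/2})\rfloor$, provided that $\tau\ge16N^{3/2}$.*

*Proof.* (a) Take $X=[0,\overline C]$. Since $c_t$ is 1-Lipschitz and $\gamma\le1$, (3) gives (A1) for one slot. The one-slot inequalities telescope. Lemma IV.1 with $\eta=2^{-k}/18$ gives (A2).

For (A3), round the actions with $\eta=N^{-1/2}$. By (6) and (7), the Rademacher sum is at most

$$\eta|S|+\sqrt{4v|S|\log(3N/\eta)}=O\big(\sqrt{v|S|\log N}\big).$$

(b) Take the state $(z,e)\in[0,\overline C]\times[0,R]$, with the $\ell_1$ distance. Put $w_t=e_t-(1-\omega)u_t^\theta(z_t)$. Then $u_t=U_t(w_t)$ and $e_{t+1}=\gamma(w_t+u_t)$. For two initial states, Proposition IV.1(a) and (3) give

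$$
\begin{aligned}
|u_t-u_t'|+|e_{t+1}-e_{t+1}'|&\le|w_t-w_t'|\\
&\le|e_t-e_t'|+|z_t-z_t'|-|z_{t+1}-z_{t+1}'|.
\end{aligned}
$$

Summing over slots proves (A1).

The real level after the action is $x+U_t(x-s)$, where $s=(1-\omega)y_t^\theta$. This expression is nondecreasing in both $x$ and $s$, and adding a constant to both adds that constant to its value. It is therefore 1-Lipschitz in the maximum norm.

Start two parameters from the same state, and suppose that their virtual levels stay within $6\eta|I|$. By induction their real levels do too, so their states stay within $18\eta|I|$. Lemma IV.1 with $\eta=2^{-k}/18$ now gives (A2).

Finally, start any two parameters from the same state on a leaf. Their real levels differ by at most $2\ell$, and so do their virtual levels. By Proposition IV.1(a), their real actions differ by at most $16\ell/(\omega^2\tau)\le\omega$. Subtracting the cost vector of one fixed parameter does not change the Rademacher sum. That sum is therefore at most $\omega\ell|S|\le\ell\sqrt{|S|}$, which proves (A3). □

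*Proof of Theorem IV.2.* Choose $\ell$ by Lemma IV.3, according to whether the buffer is used. Let $h\ge1$ be the least integer with

$$L=\ell2^h\ge\min\{n,\tau\sqrt N\}.$$

Then $L\le2n$. Without the buffer, $h=O(\log(N(1+\tau)))$, which is $O(\log N)$ when $\tau<16N^{3/2}$. With the buffer, $\ell\ge\tau/(32N^{3/2})$, so again $h=O(\log N)$.

Cut the horizon into blocks of length $L$. Pad the last block with slots whose prices, demands, and thresholds are zero. The total length is at most $3n$.

For the analysis, restart each block from the zero state. The true state is within $2\tau$ of zero, so by (A1) the cost of a block changes by at most $2\tau$. The first block is unaffected. If there are other blocks, then $L\ge\tau\sqrt N$ and their number is at most $n/L$. The total change is thus at most $2n/\sqrt N$ on each record.

Let $f^\theta$ be the vector of total costs of $\hat\pi^\theta$. Summing Lemma IV.2 over the blocks gives, for every choice of records,

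$$\mathrm{Rad}_{[N]}(f)=O\big(n\,h^3\log^4N\,\sqrt{vN}\big).$$

Total costs lie in $[-n,n]$. The standard symmetrization and bounded-differences bound [20, Ch. 26] states that, with probability at least $1-\delta$,

$$\sup_\theta|\hat H(\theta)-H(\hat\pi^\theta,\boldsymbol D)|\le\frac2N\,\mathbb E\,\mathrm{Rad}_{[N]}(f)+n\sqrt{\frac{2\log(2/\delta)}N}.$$

The cost of the returned policy exceeds $\inf_\theta H(\hat\pi^\theta,\boldsymbol D)$ by at most twice this quantity plus $n/\sqrt N$. By Proposition IV.1(c), that infimum is at most $\inf_\theta H(\pi^\theta,\boldsymbol D)+4n/\sqrt N$. Substituting the bounds on $h$ proves both statements. □

### D. Value of Data: Lower Bounds and the Choice of Controller

In this subsection the storage is ideal: $\gamma=\mu_c=\mu_d=\overline A_c=\overline A_d=1$, and $\overline C=\tau$ is an integer. Unless stated otherwise, a learner may return any feasible policy, including a randomized or history-dependent one.

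We use one testing bound. Suppose that each record has a given type with probability $1/v$. Two hypotheses differ only in a coin observed for that type, whose success probability is $(1\pm\eta)/2$ with $\eta\le1/2$. The relative entropy per record is

$$\frac\eta v\log\frac{1+\eta}{1-\eta}\le\frac{3\eta^2}v.$$

By Pinsker's inequality, the total variation distance between the two laws of $N$ records satisfies

$$\mathrm{TV}\le\eta\sqrt{3N/(2v)}. \tag{16}$$

**Theorem IV.3.** *Let $\tau\ge1$, $n\ge4\tau$, and $N\ge v$. There are a three-tier time-of-use tariff and a threshold family of dimension at most $v$ with the following property. For every learner, there is a Markov-modulated $\boldsymbol D$ with $2v$ states under which, with probability at least $1/7$, the learner's cost exceeds that of the best policy in the family by at least*

$$\frac n{384}\sqrt{\frac vN}.$$

*Proof.* Each record has a type $g$, uniform on $\{1,\dots,v\}$ and visible from the first slot. The family consists of tables indexed by $g$.

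The horizon contains $P=\lfloor n/(4\tau)\rfloor$ cycles, followed by slots with zero price and demand. Cycle $i$ has four phases of $\tau$ slots each.

| Phase | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Price | $1/2$ | $1$ | $0$ | $1$ |
| Demand per slot | $0$ | $Y_i$ | $0$ | $1$ |

Given $g$, the $Y_i\in\{0,1\}$ are independent with means $(1+\eta s_{g,i})/2$. Here $s_{g,i}\in\{\pm1\}$ are unknown signs and $\eta=\frac13\sqrt{v/N}$. The pair $(g,d_t)$ is a modulating state.

Fix a policy. Let $X_i$ be its level at the start of cycle $i$, and $q_i\in[0,\tau]$ its level after phase 1. The four phases cost at least $(q_i-X_i)/2$, $-Y_iq_i$, $0$, and $X_{i+1}-\tau$, respectively. We have $X_1=0$ and $X_i\ge0$, and $q_i$ is chosen before $Y_i$ is seen. Hence

$$H(\pi,\boldsymbol D)\ge-P\tau-\frac\eta2\sum_i\mathbb E[s_{g,i}q_i].$$

Equality holds for the table whose thresholds in the four phases are $\tau\mathbf 1\{s_{g,i}=1\}$, $0$, $\tau$, and $0$. The excess cost of the learned policy is therefore at least

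$$Z=\frac\eta2\sum_i\mathbb E\big[\tau\mathbf 1\{s_{g,i}=1\}-s_{g,i}q_i\big]\in[0,\eta P\tau/2],$$

where the expectation is over a fresh run of that policy.

Now draw the signs independently and uniformly. Given $g$ and the other signs, $q_i$ depends on $s_{g,i}$ only through the training records. By (16), the overall mean of $s_{g,i}q_i$ is at most $\tau\,\mathrm{TV}/2\le\tau/4$. Thus $\mathbb EZ\ge\eta P\tau/8$.

The range of $Z$ then forces $\Pr[Z\ge\eta P\tau/16]\ge1/7$. Some fixed choice of signs satisfies the same inequality. Since $P\tau\ge n/8$, the theorem follows. □

Theorem IV.2 and Corollary IV.1 are therefore optimal up to logarithms. The next result shows that a small number of choices per slot is not enough without the threshold structure.

**Proposition IV.2.** *Let $n=5\tau$ and $N\ge\tau$. There is a family of feedback policies, with at most two candidate rules $u_t(x_t,\xi_t)$ per slot, for which the following holds. Every learner, under some $\boldsymbol D$, has excess cost $\Omega(n\sqrt{n/N})$ over the best policy in the family with probability at least $1/7$.*

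*Proof.* Use one cycle of the preceding instance with $v=\tau$ types, and lengthen phase 1 to $2\tau$ slots. Give each slot $t\le\tau$ a bit $\theta_t$. During phase 1, the policy charges as much as possible if the level is positive, or if $g=t$ and $\theta_t=1$. Otherwise it is idle. The other phases use the same thresholds as before.

Type $g$ ends phase 1 full if $\theta_g=1$ and empty otherwise. The family thus attains the cost of the optimal table. The preceding argument gives excess cost at least $\eta\tau/16=\frac\tau{48}\sqrt{\tau/N}$ with probability at least $1/7$. □

In this example one unit of stored energy is amplified to $\tau$ units, which (3) forbids.

Finally, the duration cannot be removed from the second statement of Theorem IV.2. Appendix C gives the proof.

**Proposition IV.3.** *Let $G\ge1$ be an integer, $\tau=256^G$, $n=3\tau$, and $N\ge G$. There is a threshold family of dimension 1 such that every learner that returns a member of the family has expected excess cost at least $\frac n{540}\sqrt{G/N}$ under some $\boldsymbol D$.*

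## V. Conclusion and Discussion

Up to logarithms, the worst-case data requirement of threshold-based storage control is determined by the dimension of one slot's threshold model. Arbitrary correlation, a longer horizon, and a larger storage do not increase it. For neural controllers, this supports a concrete design: let the network map exogenous information to thresholds, and let the storage level enter only through rule (2).

The results have limits. The benchmark is the best policy in the chosen family, which is globally optimal when the family contains the thresholds of Theorem IV.1. The records must be independent of one another. The powers of the logarithms have not been optimized, so (5) describes scaling and does not give practical sample sizes. The minimization in Algorithm 1 is generally nonconvex, and we make no claim about its running time. Storage units that share constraints remain open, because a difference in levels can then move between units without being consumed.

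## Appendix A: Proof of Theorem IV.1

Let $G_t(x)$ be the optimal remaining cost given $\xi_{\le t}$, with $G_{n+1}=0$. Suppose that $G_{t+1}$ is bounded, continuous, and convex in the level. Then so is

$$W_t(y)=\mathbb E[G_{t+1}(\gamma y)\mid\xi_{\le t}].$$

Let $\beta_t^-$ and $\beta_t^+$ be the smallest minimizers on $[0,\overline C]$ of $p_ty/\mu_c+W_t(y)$ and $p_t\mu_dy+W_t(y)$, respectively. Since $p_t/\mu_c\ge p_t\mu_d$, we have $\beta_t^-\le\beta_t^+$.

Up to constants, the convex function $c_t(y-x)+W_t(y)$ equals the first of these functions for $y\ge x$ and the second for $y\le x$. It is therefore minimized at the point of $[\beta_t^-,\beta_t^+]$ nearest to $x$. Imposing $y\in[x-a_t,x+b]$ clips this minimizer, which gives (2).

The resulting $G_t$ is bounded and continuous by (2), and convex because partial minimization preserves convexity. This completes the induction. In the Markov-modulated case, the same induction shows that $W_t$, and hence both thresholds, depend on the history only through $s_t$. □

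## Appendix B: Proof of Proposition IV.1

(a) Let $k=4/R$, $u=U_t(w)$, and $u'=U_t(w')$. The function $c_t(u)+\omega u^2/2$ is $\omega$-strongly convex on $[-a_t,b]$. The optimality conditions for (4) give

$$-k\big(w+u-w'-u'\big)(u-u')\ge\omega(u-u')^2.$$

Thus $(u-u')(w-w')\le0$ and $|u-u'|\le\frac k{k+\omega}|w-w'|$. The factor is at most $\min\{1,4/(\omega^2\tau)\}$, which proves (a).

(b) The action $u_t^\circ=(1-\omega)u_t^\theta(z_t)$ lies in $[-a_t,b]$. Put $e_t^+=e_t+u_t-u_t^\circ$. This is the argument of $\Psi$ at the optimum of (4), and $e_{t+1}=\gamma e_t^+$.

Suppose that $e_t\in[0,R]$ and $e_t^+>R$. Then $u_t>u_t^\circ$ and $\Psi'(e_t^+)>2$. The remaining terms of (4) are 2-Lipschitz on $[-1,1]$, so slightly decreasing $u_t$ would lower the objective. This is a contradiction. The case $e_t^+<0$ is symmetric. Hence $e_t^+$ and $e_{t+1}$ lie in $[0,R]$.

Starting from empty, the real level after the action is $(1-\omega)y_t^\theta+e_t^+\in[0,\tau]$. The policy is therefore feasible.

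(c) Comparing $u_t$ with $u_t^\circ$ in (4) gives

$$c_t(u_t)+\Psi(e_t^+)\le c_t(u_t^\circ)+\frac\omega2+\Psi(e_t)\le c_t\big(u_t^\theta(z_t)\big)+\frac{3\omega}2+\Psi(e_t).$$

The function $\Psi$ is 2-Lipschitz on $[0,R]$, and $(1-\gamma)R\le\omega$. Therefore $\Psi(e_{t+1})\le\Psi(e_t^+)+2\omega$. Sum over $t$, using $\Psi\ge0$ and $\Psi(e_1)=R/2\le\omega n/2$. The additional cost is at most $4\omega n$. □

## Appendix C: Proof of Proposition IV.3

A record has a visible type $g$, uniform on $\{1,\dots,G\}$. For $\theta\in[0,\infty)^n$, both thresholds in slot $t$ equal $\min\{16^g\theta_t/2,\ \tau\}$. These functions are pointwise ordered in $\theta_t$, so the family has dimension 1.

Let $\varphi(x)$ be the distance from $x$ to the nearest even integer. For $t\le2\tau$, let $w_g(t)\in\{\pm1\}$ be the sign of $\varphi(t/256^g)-\varphi((t-1)/256^g)$. For later slots let $w_g(t)=0$.

Demand is always 1, and the price is $p_t=(1-Yw_g(t))/2$. Here $Y\in\{\pm1\}$ has conditional mean $\eta s_g$, the signs $s_g$ are independent and uniform, and $\eta=\frac1{15}\sqrt{G/N}$.

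The actions of $\pi^\theta$ do not depend on $Y$. Its total cost is

$$\frac{y_n}2-\frac Y2\Phi_g(\theta),\qquad\Phi_g(\theta)=\sum_tw_g(t)u_t\in[-2\tau,2\tau]. \tag{17}$$

For the learner's output $\hat\theta$, (16) gives $\mathbb E[s_g\Phi_g(\hat\theta)]\le2\tau\,\mathrm{TV}\le\tau/6$. By (17), the learner's expected cost is at least $-\eta\tau/12$.

For the comparison policy, take

$$\theta_t^*=\sum_{g':\,s_{g'}=1}16^{g'}\varphi(t/256^{g'})$$

for $t\le2\tau$, and $\theta_t^*=0$ afterwards. The cap $\tau$ on the thresholds is never reached, and the storage ends empty.

Fix $g$ and put $L=256^g$. The threshold of type $g$ has three parts:

- The terms with $g'<g$ sum to a value in $[0,L/30]$.
- The term with $g'=g$, if present, changes by $w_g(t)/2$ in slot $t$.
- The terms with $g'>g$ together change by at most $1/30$ per slot.

Let $m_t$ be the sum of the last two parts. Then $m_0=0$ and $|m_t-m_{t-1}|\le1$. Set $y_0=0$. We claim that $y_t\in[m_t,m_t+L/30]$ for all $t\le2\tau$. The threshold lies in this interval, and $y_t$ is its projection onto $[y_{t-1}-1,y_{t-1}+1]$. By induction the two intervals intersect, so the projection lies in both.

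On each of the $2\tau/L$ intervals where $w_g$ is constant and nonzero, the sum of $w_g(t)u_t$ is therefore within $L/15$ of $\frac L2\mathbf 1\{s_g=1\}$. It follows that

$$\big|\Phi_g(\theta^*)-\tau\mathbf 1\{s_g=1\}\big|\le\frac{2\tau}{15},\qquad\mathbb E[s_g\Phi_g(\theta^*)]\ge\frac\tau3.$$

By (17), the comparison policy has expected cost at most $-\eta\tau/6$. Averaged over the signs, the learner's excess cost is at least

$$\frac{\eta\tau}{12}=\frac n{540}\sqrt{\frac GN}.$$

Some fixed choice of signs attains this bound. □
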